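# Optimal spectral embedding of history-dependent point processes on multiplex networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for dot product embeddings of continuous-time networks assume independent Poisson edges, whereas real interactions trigger repeats, replies and triadic closure. We determine how accurately latent positions can be recovered when such effects are present and their form is unknown. Each intensity is a dot product plus an arbitrary history-dependent term, which is bounded by $\beta_r$ for nodes at distance at least $r$ in the graph of past contacts. For every non-increasing sequence $(\beta_r)$, we find the minimax two-to-infinity error for the static positions up to constants. One polynomial-time spectral procedure attains it without knowing the sequence. On $N$ nodes with a fixed number of layers, unrestricted effects of range $r$ limit the accuracy to $N^{-1/(2r)}\sqrt{\log N}$, however long the network is observed, and consistency is lost at $r\sim\log N/\log\log N$. Before this limit is reached, the positions can be estimated with the asymptotic efficiency of an oracle that observes a Poisson network. The order of events is essential: under reciprocity, no estimator based on binned counts is uniformly consistent, at any resolution.

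## 1 Introduction

Corneck, Cohen and Sanna Passino (2026) model the events on a multiplex network by independent Poisson processes with intensities $X_i(t)^\top Y_{\ell j}$. They estimate the dynamic positions $X_i(t)$ and the static positions $Y_{\ell j}$ by embedding a matrix of binned counts, and they leave self-exciting processes as a direction for future work.

The issue affects the meaning of an embedding. Two nodes may interact because their positions agree, but also because they have interacted before, or because they have acquired a common contact. These endogenous effects can produce most of the recorded events, and their form is rarely known. We ask how much of the latent geometry can be recovered without a model for them.

We assume only that the effect of the past on a pair at graph distance at least $r$ is at most $\beta_r\in[0,\infty]$, on the scale of the dot product. Suppose that there are $N$ nodes and $L$ layers, and that the dot product alone would deliver about $T$ events to each node in each layer. Our main result is that the minimax two-to-infinity error for the static positions has order

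$$
\mathfrak R(\beta)=1\wedge\inf_{r\ge0}\left\{\beta_{r+1}+\sqrt{\frac{\log(NL)}{\min(T,\;N^{1/r}/L)}}\right\},\qquad N^{1/0}:=\infty. \tag{1.1}
$$

The scaling of Corneck et al. is $T=N$. For that scaling and fixed $L$, the formula gives the following rates.

| Dependence on the past | Minimax error |
|---|---|
| None | $N^{-1/2}\sqrt{\log N}$ |
| Arbitrary repetition, reciprocity and cross-layer excitation | $N^{-1/2}\sqrt{\log N}$ |
| Arbitrary triadic effects | $N^{-1/4}\sqrt{\log N}$ |
| Arbitrary effects of fixed range $r$ | $N^{-1/(2r)}\sqrt{\log N}$ |
| $\beta_r=e^{-\theta r}$ | $\exp\{-(1+o(1))\sqrt{(\theta/2)\log N}\}$ |
| $\beta_r=r^{-\theta}$ | $(\log\log N/\log N)^{\theta}$ |

Thus any decay of influence with distance permits consistent embedding, but even exponential decay rules out every polynomial rate. One estimator attains all these rates. We also bound its error for the dynamic positions, prove an efficient central limit theorem, and show that binned data cannot give such guarantees.

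Section 2 defines the model and the estimator, Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the appendices.

### 1.1 Background and related literature

Row-wise guarantees for spectral embedding of continuous-time networks are given by Modell et al. (2023) and Corneck et al. (2026), both for independent Poisson edges. The usual proof technique is leave-one-out analysis (Abbe et al., 2020). Agterberg et al. (2022) allow dependence within the rows of a noise matrix. In our setting, changing one event can alter the future of every row.

The closest results under excitation are those of Arastuie et al. (2020) and Zhao et al. (2025). They bound the misclustering error of spectral clustering for linear Hawkes processes whose excitation has the same block structure as the baseline. Latent space models with endogenous terms are proposed by Huang et al. (2022) and Artico and Wit (2023), among others, building on Hawkes processes and on relational event models (Butts, 2008; Perry and Wolfe, 2013). These works specify the form of the dependence. So do Graham (2016) and Peixoto (2022), who study the confounding of homophily with triadic closure. We know of no earlier minimax theory for latent positions under unspecified endogenous effects.

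Several ingredients have precedents. Bounding influence by a function of graph distance follows the approximate neighbourhood interference of Leung (2022), where the graph is fixed and the aim is causal inference. Spectral methods for transition counts of Markov chains are studied by Zhang and Wang (2020) and Sanders et al. (2020). Lagged instruments go back to Anderson and Hsiao (1981), our selection rule is that of Lepski (1991), and efficient refinement of a dot product embedding appears in Xie and Xu (2023).

### 1.2 Notation

Matrices are bold, and the rows of $\mathbf Z$ are written as column vectors $Z_a$. We use $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_d$ for the $d$-th singular value, and $e_a$ for a standard basis vector. For a matrix with $n$ rows,
$$\|\mathbf Z\|_{2,\infty}=\max_a\|Z_a\|,\qquad \|\mathbf Z\|_{\rm av}=n^{-1/2}\|\mathbf Z\|_F\le\|\mathbf Z\|_{2,\infty}.$$
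Positions are defined up to an invertible linear map, so the loss is
$$\mathcal L(\hat{\mathbf Y},\mathbf Y)=\inf_{\mathbf W\in\mathrm{GL}(d)}\|\hat{\mathbf Y}\mathbf W-\mathbf Y\|_{2,\infty}.$$
Constants $c,C>0$, including those implicit in $O(\cdot)$, depend only on the dimension $d$ and the constant $\kappa$ of Assumption 1. Throughout, $N$ exceeds a constant of this kind.

## 2 History-dependent multiplex dot product graphs

### 2.1 Defining the model

A *target* is a pair $a=(\ell,j)$ of a layer and a node, and we write $j(a)=j$. There are $n=NL$ targets. The process $N_{ia}(t)$ counts the events from node $i$ to target $a$ in $(0,t]$, for $t\le T$. These processes are non-explosive, have no common jumps, and have predictable intensities $\lambda_{ia}(t)$ in a filtration $(\mathcal F_t)$, which may contain unobserved randomness. We take $1\le T\le n^2$; the upper limit serves only to simplify the upper bounds.

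The *contact graph* $\mathcal G_t$ joins two nodes if they have interacted strictly before $t$, in either direction and any layer. Its graph distance is $\operatorname{dist}_t$, which is infinite between components.

**Definition 1.** Let $\beta_1\ge\beta_2\ge\cdots$ lie in $[0,\infty]$. The process is a *history-dependent dot product graph with influence profile $\beta$* if
$$
\lambda_{ia}(t)=\frac{X_i(t)^\top Y_a+R_{ia}(t)}{N},\qquad |R_{ia}(t)|\le\beta_r\ \text{ whenever }\operatorname{dist}_t\{i,j(a)\}\ge r. \tag{2.1}
$$
Here $Y_a\in\mathbb R^d$ is deterministic, while $X_i(t)\in\mathbb R^d$ and $R_{ia}(t)\in\mathbb R$ are predictable. The process has *range $r$* if $\beta_{r+1}=0$.

The model of Corneck et al. is the case of deterministic $X_i$, $R=0$ and $T=N$, after rescaling time. Hawkes excitation between the $2L$ directed edges of each pair has range 1, with arbitrary pair-specific kernels and no stability condition. Effects that act through common contacts have range 2. The term $R_{ia}$ may depend on the positions and on the whole history of the network. The sender positions may also respond to that history.

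### 2.2 A spectral estimation procedure

Put $\varepsilon(S)=\sqrt{(\log n)/S}$. The procedure uses $d$, $\kappa$, a number $\eta\in[1/N,1)$, and two constants $A,A'$.

**Step 1: far events.** Let $r(t)$ be the largest $r\in\{0,\dots,N\}$ such that every ball of radius $r$ in $\mathcal G_t$ has at most $\eta N$ nodes. Define the observable and predictable indicator
$$F_{ia}(t)=\mathbb I[\operatorname{dist}_t\{i,j(a)\}>r(t)].$$
By construction,
$$
\sum_a\{1-F_{ia}(t)\}\le\eta n,\qquad \sum_i\{1-F_{ia}(t)\}\le\eta N. \tag{2.2}
$$
An event $(i,a,t)$ is *far* if $F_{ia}(t)=1$. Only far events are used below, and we list them as $(i_k,a_k,t_k)$. Let $p_i(t)$ be the target of the last far event sent by $i$ strictly before $t$. If there is none, any vector indexed by $p_i(t)$ is zero.

**Step 2: pilot embedding.** Put $S_0=A\log n$ and count the transitions between consecutive targets of the same sender:
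$$\mathbf G=\sum_{k:\,t_k\le S_0}e_{p_{i_k}(t_k)}e_{a_k}^\top\in\mathbb R^{n\times n}.$$
Let $\hat{\mathbf V}$ contain the $d$ leading right singular vectors of $\mathbf G$. Obtain $\mathbf U$ by projecting each row of $\sqrt n\,\hat{\mathbf V}$ onto the ball of radius $\kappa^2$.

**Step 3: correction.** For $\mathbf z\in\mathbb R^{n\times d}$, define
$$\mathbf E_i(\mathbf z,t)=\frac1n\sum_a\{1-F_{ia}(t)\}U_az_a^\top,\qquad u_k(\mathbf z)=\{\mathbf I_d-\mathbf E_{i_k}(\mathbf z,t_k)\}^{-1}U_{a_k}.$$
Given a window $(s,S]$ and predictable *instruments* $w_{ib}(t)\in\mathbb R^d$, put
$$
g_b=\sum_{k:\,s<t_k\le S,\ a_k=b}w_{i_kb}(t_k),\qquad
\mathbf H_b(\mathbf z)=\frac1n\sum_{k:\,s<t_k\le S}F_{i_kb}(t_k)\,w_{i_kb}(t_k)\,u_k(\mathbf z)^\top .
$$
Starting from $\mathbf z=0$, perform $\lceil2\log_2n\rceil$ iterations of the map
$$\Phi(\mathbf z)_b=\mathbf H_b(\mathbf z)^{-1}g_b,\qquad b\in[n].$$
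Return zero if an inverse fails to exist. Write $\hat{\mathbf Y}(S)$ for the output with $s=S_0$ and $w_{ib}(t)=U_{p_i(t)}$.

**Step 4: horizon.** Let $\mathcal S=\{2S_0,4S_0,\dots\}\cap(0,T]$. Let $\hat S$ be the largest $S\in\mathcal S$ such that
$$\|\hat{\mathbf Y}(S)-\hat{\mathbf Y}(S')\|_{2,\infty}\le A'\varepsilon(S')\quad\text{for all }S'\in\mathcal S\text{ with }S'\le S.$$
Set $\hat{\mathbf Y}=\hat{\mathbf Y}(\hat S)$, or $\hat{\mathbf Y}=0$ if $\mathcal S$ is empty. For an interval $B_m\subset(S_0,T]$ of length $h$, estimate $\tilde X_i^{(m)}=h^{-1}\int_{B_m}X_i(t)\,dt$ by
$$\hat X_i^{(m)}=\frac1{Lh}\sum_{k:\,i_k=i,\ t_k\in B_m}u_k(\hat{\mathbf Y}).$$

The pilot need not be consistent. It fixes a coordinate system:
$$
\mathbf W=\mathbf U^\top\mathbf Y/n,\qquad x_i=\mathbf WX_i,\qquad \mathbf y=\mathbf Y\mathbf W^{-1}.
$$
Whenever $\mathbf W$ is invertible, we have $x_i^\top y_a=X_i^\top Y_a$ and the exact identity
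$$
\frac1n\sum_aF_{ia}(t)U_ay_a^\top=\mathbf I_d-\mathbf E_i(\mathbf y,t). \tag{2.3}
$$
If $R$ vanishes on far pairs, (2.3) makes $g_b-\mathbf H_b(\mathbf y)y_b$ a martingale in $S$, whatever the errors of the pilot. This replaces leave-one-out analysis. It also allows a constant fraction $\eta$ of the pairs to be discarded without bias, although the process itself selects those pairs.

## 3 Theoretical results

Define the *activity* and *direction* of sender $i$ by
$$\alpha_i(t)=\frac1n\sum_aX_i(t)^\top Y_a,\qquad \bar X_i(t)=X_i(t)/\alpha_i(t).$$

**Assumption 1 (Non-degeneracy).** For some $\kappa\ge1$, almost surely and for all $i,a,t$:

1. $\|X_i(t)\|\le\kappa$, $\|Y_a\|\le\kappa$ and $\alpha_i(t)\ge1/\kappa$;
2. $\mathbf X(t)^\top\mathbf X(t)/N\succeq\kappa^{-1}\mathbf I_d$ and $\mathbf Y^\top\mathbf Y/n\succeq\kappa^{-1}\mathbf I_d$.

**Assumption 2 (Persistence).** Write $\mathrm{TV}_i(t)$ for the total variation of $\bar X_i$ on $(0,t]$. Almost surely, $N^{-1}\sum_i\mathrm{TV}_i(t)\le\nu Lt$ for $\log n\le t\le T$.

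Corneck et al. require full rank only on average over time. We require it throughout, because only an initial part of the record may be informative.

A sender has about $Lt$ far events by time $t$, so Assumption 2 lets its direction move by $\nu$ per event. Jumps are allowed, and the activity needs no regularity. In the scaling of Corneck et al., a Lipschitz constant $K_N$ gives $\nu=O(K_N/n)$. Some persistence is necessary: if directions were redrawn independently from a common law after every event, the targets would reveal only one linear projection of $\mathbf Y$.

### 3.1 Two-to-infinity norm bound

Let $\gamma(t)=\beta_{r(t)+1}$. This non-decreasing process bounds $|R_{ia}(t)|$ on far pairs. Define the random quantity
$$\Delta=\inf_{0<S\le T}\{\varepsilon(S)+\gamma(S)\}.$$

**Theorem 1 (Oracle inequality).** *There are positive constants $\eta_0,\nu_0,A,A',C$, depending only on $d$ and $\kappa$, with the following property. Let Assumptions 1 and 2 hold with $\nu\le\nu_0$, and let $1/N\le\eta\le\eta_0$. Fix disjoint intervals $B_m\subset(S_0,T]$ of length $h\ge(\log n)/L$. With probability at least $1-n^{-2}$,*
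$$\mathcal L(\hat{\mathbf Y},\mathbf Y)\le C\Delta .$$
*On the same event, if $2S_0\le T$ and $\gamma(2S_0)\le\varepsilon(2S_0)$, then $\|\hat{\mathbf Y}\mathbf W-\mathbf Y\|_{2,\infty}\le C\Delta$, and*
$$\|\hat{\mathbf X}^{(m)}\mathbf W^{-\top}-\tilde{\mathbf X}^{(m)}\|_{2,\infty}\le C\left\{\varepsilon(Lh)+\gamma(\sup B_m)+\sqrt\eta\,\Delta\right\}$$
*for every $m$ with $\gamma(\sup B_m)\le1$.*

The bias–variance trade-off in $\Delta$ concerns the length of the record. A longer record has more events, but it also shortens distances in the contact graph and exposes more pairs to influence.

### 3.2 The minimax rate

For a deterministic rate, the growth of the contact graph must be limited. Otherwise, triadic closure could complete each component almost instantly.

**Assumption 3 (Degree growth).** With probability at least $1-n^{-2}$, all degrees in $\mathcal G_t$ are at most $\kappa Lt$, for all $t\in[\log n,T]$.

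This does not restrict repeated events. If $\kappa\ge20$, it holds whenever each node acquires new neighbours at rate at most $\kappa L/5$ (Lemma 2).

Let $\mathcal P(\beta)$ be the class of models (2.1) that satisfy Assumptions 1–3 with $\nu=\nu_0$.

**Theorem 2 (Minimax rate and adaptation).** *Let $\kappa\ge20d$, and compute $\hat{\mathbf Y}$ with $\eta=\eta_0$. For all $L$, $T$ and influence profiles $\beta$,*
$$
c\,\mathfrak R(\beta)\le\inf_{\mathbf Y^*}\sup_{\mathcal P(\beta)}\mathbb E\,\mathcal L(\mathbf Y^*,\mathbf Y)\le\sup_{\mathcal P(\beta)}\mathbb E\,\mathcal L(\hat{\mathbf Y},\mathbf Y)\le C\,\mathfrak R(\beta),
$$
*where the infimum is over all estimators. The lower bound holds even if $\mathbf X$ is known and constant and $R\ge0$. It also holds for $T>n^2$.*

The profile may depend on $N$, and $\hat{\mathbf Y}$ does not use it. Two consequences, for fixed $L$ and $T/\log N\to\infty$, are the following.

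* For a fixed profile, uniformly consistent embedding is possible if and only if $\beta_r\to0$.
* For unrestricted effects of range $r=r_N$, it is possible if and only if $N^{1/r}/\log N\to\infty$. This holds for $r\le(1-\epsilon)\log N/\log\log N$, with any fixed $\epsilon>0$, and fails for $r\ge\log N/\log\log N$.

### 3.3 Central limit theorem

Better instruments give an efficient estimator. Let $\check x_i(t)$ be the mean of $U_{a_k}$ over the last $q$ far events sent by $i$ in $(S_0,t)$, or zero if there are fewer than $q$. Put $S_1=\sqrt{T\log n}$. Let $\check{\mathbf Y}$ be the output of Step 3 on $(S_1,T]$ with
$$w_{ib}(t)=\frac{\check x_i(t)}{\max\{\check x_i(t)^\top\hat Y_b(S_1),\ \kappa^{-3}\}}.$$

**Theorem 3 (Efficient asymptotic normality).** *Let $N\to\infty$, with Assumptions 1 and 2 holding for fixed $d,\kappa$, and with $X_i(t)^\top Y_a\ge1/\kappa$ for all $i,a,t$. Suppose that*
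$$T/\log n\to\infty,\qquad \eta\to0,\qquad q\to\infty,\qquad q(\nu+1/T)\to0,\qquad \sqrt T\,\gamma(T)\xrightarrow{\mathbb P}0.$$
*Let $b=b_N$ be a deterministic sequence of targets for which*
$$\mathbf J_b:=\frac1{NT}\sum_i\int_0^T\frac{X_i(t)X_i(t)^\top}{X_i(t)^\top Y_b}\,dt$$
*converges in probability to a deterministic matrix $\mathbf J$. Then, in distribution,*
$$\sqrt T\,(\mathbf W^\top\check Y_b-Y_b)\to\mathcal N(0,\mathbf J^{-1}),\qquad(\check Y_b-y_b)^\top\mathbf H_b(\check{\mathbf Y})(\check Y_b-y_b)\to\chi^2_d .$$

The matrix $T\mathbf J_b$ is the Fisher information for $Y_b$ in the Poisson model with $\mathbf X$ known. For a process of fixed range $r$ satisfying Assumption 3, the conditions on $\eta$ and $\gamma$ hold whenever $LT=o(N^{1/r})$: take $\eta=(2\kappa LT)^r/N$. Endogenous effects therefore cost nothing to first order until the saturation scale in (1.1).

For $T=N$, the normalisation is $\sqrt N$. The normalisation $\sqrt{NM}$ for $M$ bins in Theorem 2 of Corneck et al. differs because their variance calculation omits the factor $M$ in the variance of a histogram entry.

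### 3.4 The order of events is necessary

**Theorem 4 (Failure of binned data).** *Let $d\ge2$, $\kappa\ge20d$ and $\beta=(\infty,0,0,\dots)$. Fix any partition of $(0,T]$ into finitely many intervals. Every estimator $\mathbf Y^*$ that uses only the counts of each directed edge, in each layer and interval, satisfies*
$$\sup_{\mathcal P(\beta)}\mathbb E\,\mathcal L(\mathbf Y^*,\mathbf Y)\ge c .$$

On the same class, Theorem 2 gives an error of order at most $\varepsilon\{\min(T,N/L)\}$. The proof constructs two models with different latent geometries whose binned counts have exactly the same law.

## 4 Conclusion and discussion

The decay of influence with graph distance determines the accuracy of continuous-time embedding, through formula (1.1). Neither the form of the endogenous effects nor their range needs to be known.

The results have three limitations. First, the contact history must be observed. Known initial ties can be added to $\mathcal G_t$ in Theorems 1 and 3, whose proofs use only that this graph is observed, predictable and increasing. Hidden ties are not covered. Second, feedback that changes a receiver's popularity with all senders does not decay with distance, and so enters only through $\lim_r\beta_r$. Third, the tuning constants depend on $d$ and $\kappa$, and we have not studied their numerical calibration.

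## A Prerequisites

We use two standard results.

*Wedin's theorem* (Wedin, 1972). Let $\mathbf M$ have rank $d$, and let $\hat{\mathbf V}$ contain the $d$ leading right singular vectors of $\mathbf G$. Then some orthonormal basis $\mathbf V$ of the row space of $\mathbf M$ satisfies $\|\hat{\mathbf V}-\mathbf V\|_F\le C\|\mathbf G-\mathbf M\|/\sigma_d(\mathbf M)$.

*Rebolledo's theorem* (Andersen et al., 1993, Theorem II.5.1). Consider a sequence of locally square integrable vector martingales started at zero, with jumps bounded by constants tending to zero. If their terminal predictable variations converge in probability to a deterministic $\mathbf J$, then their terminal values converge in distribution to $\mathcal N(0,\mathbf J)$.

The next lemma is a form of the matrix Freedman inequality (Tropp, 2011; Bacry et al., 2018). Write $dM_{ia}=dN_{ia}-\lambda_{ia}\,dt$.

**Lemma 1.** *Fix $S$, $K$ and $v>0$.*

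(i) *Let $\mathbf D_{ia}(t)$ be predictable matrices with at most $n$ rows and columns and norm at most $K$. Outside an event of probability $n^{-10}$, if both $\sum_{i,a}\int_0^S\mathbf D_{ia}\mathbf D_{ia}^\top\lambda_{ia}dt$ and $\sum_{i,a}\int_0^S\mathbf D_{ia}^\top\mathbf D_{ia}\lambda_{ia}dt$ have norm at most $v$, then*
$$\Big\|\sum_{i,a}\int_0^S\mathbf D_{ia}\,dM_{ia}\Big\|\le C\big(\sqrt{v\log n}+K\log n\big).$$

(ii) *Let $P$ be a counting process with absolutely continuous compensator $\Lambda$. Each of the bounds $P(S)\le2\Lambda(S)+10\log n$ and $\Lambda(S)\le2P(S)+20\log n$ fails with probability at most $n^{-10}$.*

*Proof.* By symmetric dilation, take $\mathbf D_{ia}$ symmetric of order at most $2n$. Put
$$\mathbf Z(t)=\theta\sum_{i,a}\int_0^t\mathbf D_{ia}\,dN_{ia}-\sum_{i,a}\int_0^t(e^{\theta\mathbf D_{ia}}-\mathbf I)\lambda_{ia}\,ds.$$
The drift of $\operatorname{tr}e^{\mathbf Z}$ is $\sum_{i,a}\lambda_{ia}\{\operatorname{tr}e^{\mathbf Z+\theta\mathbf D_{ia}}-\operatorname{tr}(e^{\mathbf Z}e^{\theta\mathbf D_{ia}})\}$, which is non-positive by the Golden–Thompson inequality. Hence $\mathbb E\operatorname{tr}e^{\mathbf Z(S)}\le2n$.

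For $0<\theta<3/K$, we have $e^{\theta\mathbf D}-\mathbf I\preceq\theta\mathbf D+\theta^2\mathbf D^2/(2-2\theta K/3)$. Take $\theta=u/(v+Ku/3)$. By Markov's inequality, the probability that the variation bound holds and the norm exceeds $u$ is at most $2n\exp\{-u^2/(2v+2Ku/3)\}$. This proves (i). For (ii), use the scalar bound $\mathbb E\exp\{\theta P-(e^\theta-1)\Lambda\}\le1$ with $\theta=\pm1$. ∎

Below, *w.h.p.* means outside the events excluded by the applications of Lemma 1. Each theorem needs fewer than $n^6$ applications, so these events have total probability at most $n^{-2}$.

**Lemma 2.** *If $\kappa\ge20$ and each node acquires new neighbours with intensity at most $\kappa L/5$, then Assumption 3 holds.*

*Proof.* By the scalar bound with $\theta=1$, a degree at time $2s\wedge T$ exceeds $\kappa Ls$ with probability at most $\exp[\{2(e-1)/5-1\}\kappa Ls]\le e^{-6s}$. Sum over the nodes and over $s=2^k\log n$, $k\ge0$. ∎

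## B Key propositions

Call a deterministic time $S\in[\log n,T]$ *clean* on the event $\gamma(S)\le\varepsilon(S)$. If $S$ is clean, so is every earlier time in $[\log n,S]$, and $F_{ia}\lambda_{ia}\le C/N$ on $(0,S]$. Assumptions 1 and 2 are in force in Propositions 1–5, and the constants in their conclusions do not depend on $A$, $\eta$ or $\nu$.

The first proposition converts sums over events into time integrals.

**Proposition 1.** *Let $f_{ia}(t)$ be predictable matrices of size at most $d\times d$, bounded by a constant. If $S$ is clean, then w.h.p. the number of far events in $(0,S]$ is at most $CS$ for each target and at most $CLS$ for each sender, and*
$$\Big\|\frac1n\sum_{k:\,t_k\le S}f_{i_ka_k}(t_k)-\frac1{nN}\sum_{i,a}\int_0^SF_{ia}f_{ia}\,X_i^\top Y_a\,dt\Big\|\le CS\{\gamma(S)+n^{-1/2}\varepsilon(S)\}.$$

The second shows that a sender's previous target is informative about its current position.

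**Proposition 2.** *Let $0\le s\le S/2$, and let $\mathbf V\in\mathbb R^{n\times d}$ be $\mathcal F_s$-measurable with $\|\mathbf V\|_{2,\infty}\le\kappa^2$. Put*
$$\mathbf Q=\frac1N\sum_i\int_s^SX_i\bar X_i^\top dt\succeq\frac{S}{2\kappa^3}\mathbf I_d.$$
*If $S$ is clean, then w.h.p.*
$$\Big\|\frac1N\sum_i\int_s^SV_{p_i(t)}X_i(t)^\top dt-\frac{\mathbf V^\top\mathbf Y}{n}\mathbf Q\Big\|\le CS\{\varepsilon(S)+\eta+\nu\}.$$

**Proposition 3.** *Let $1/A$, $\eta$ and $\nu$ be sufficiently small. If $S_0$ is clean, then the event $\Omega_0=\{\sigma_d(\mathbf W)\ge1/(2\kappa)\}$ holds w.h.p.*

Note that $\Omega_0\in\mathcal F_{S_0}$, that $\|\mathbf W\|\le\kappa^3$ always, and that $\|\mathbf y\|_{2,\infty}\le2\kappa^2$ on $\Omega_0$. The next proposition analyses Step 3.

**Proposition 4.** *Run Step 3 on $(s,S]$, where $S_0\le s\le S/2$, with instruments bounded by a constant. Call the output $\hat{\mathbf z}$, and put*
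$$\bar{\mathbf H}_b=\frac1N\sum_i\int_s^SF_{ib}w_{ib}x_i^\top dt,\qquad\xi_b=\sum_i\int_s^SF_{ib}w_{ib}\,dM_{ib}.$$
*Suppose that $S$ is clean, $\Omega_0$ holds, and $\min_b\sigma_d(\bar{\mathbf H}_b)\ge cS$. If $\eta$ and $\varepsilon(S)$ are sufficiently small, then w.h.p., for all $b$,*
$$\|\hat z_b-y_b\|\le C\varepsilon(S),\qquad\|\mathbf H_b(\hat{\mathbf z})-\bar{\mathbf H}_b\|\le CS\varepsilon(S),$$
$$
\|\hat z_b-y_b-\bar{\mathbf H}_b^{-1}\xi_b\|\le C\{\sqrt\eta\,\|\boldsymbol\xi\|_{\rm av}/S+\gamma(S)+n^{-1/2}\varepsilon(S)\}. \tag{B.1}
$$

**Proposition 5.** *Under the conditions of Theorem 3,*
$$\frac1{NT}\sum_i\int_{S_0}^T\|\check x_i(t)-\mathbf W\bar X_i(t)\|\,dt\xrightarrow{\mathbb P}0.$$

The last two propositions serve the lower bounds.

**Proposition 6.** *Let $\mathbf Y,\mathbf Y'$ satisfy the conditions on $\mathbf Y$ in Assumption 1. Suppose that $Y_a=Y_b$ and $\|Y'_a-Y'_b\|=\delta\le1$ for some $a,b$. Then every $\mathbf Z\in\mathbb R^{n\times d}$ satisfies*
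$$\max\{\mathcal L(\mathbf Z,\mathbf Y),\mathcal L(\mathbf Z,\mathbf Y')\}\ge\delta/(10\kappa^2).$$

**Proposition 7.** *Suppose that all pairs of nodes interact as independent Poisson processes of rate $L/N$. For all $i\ne j$ and $r\ge1$, the expected time until $\operatorname{dist}_t(i,j)\le r$ is at most $CN^{1/r}/L$.*

## C Proof of Theorem 1

Choose $A$ large and $\eta_0,\nu_0$ small. Note that $\varepsilon(S)\le A^{-1/2}$ for $S\ge S_0$.

**A clean horizon.** Let $S\in\mathcal S$ be clean. Then $S_0$ is clean, so $\Omega_0$ holds w.h.p. Apply Proposition 2 with $\mathbf V=\mathbf U$ and $s=S_0$, and use (2.2) to remove the factor $F_{ib}$. This gives, uniformly in $b$,
$$\bar{\mathbf H}_b=\big[\mathbf W\mathbf Q+O\{S(A^{-1/2}+\eta+\nu)\}\big]\mathbf W^\top .$$
Since $\sigma_d(\mathbf W\mathbf Q)\ge S/(4\kappa^4)$, we obtain $\sigma_d(\bar{\mathbf H}_b)\ge cS$. By Proposition 4, w.h.p.
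$$\|\hat{\mathbf Y}(S)-\mathbf y\|_{2,\infty}\le C_1\varepsilon(S)\quad\text{for every clean }S\in\mathcal S,$$
where $C_1$ does not depend on $A$. Set $A'=2C_1$.

**The selected horizon.** Let $S^*$ be the largest clean element of $\mathcal S$, or $S_0$ if there is none. If $S\le2S^*$, then $\varepsilon(S)\ge\varepsilon(2S^*)$. If $2S^*<S\le T$, then $2S^*$ belongs to $\mathcal S$ and is not clean, so $\gamma(S)\ge\gamma(2S^*)>\varepsilon(2S^*)$. Hence
$$\Delta\ge\varepsilon(S^*)/\sqrt2 .$$
If no element is clean, this gives $\Delta\ge(2A)^{-1/2}$. The first assertion is then immediate, since $\mathcal L\le\kappa$ always.

Otherwise, $S^*$ passes the test of Step 4, so $\hat S\ge S^*$ and
$$\|\hat{\mathbf Y}-\mathbf y\|_{2,\infty}\le(A'+C_1)\varepsilon(S^*)\le\min(C\Delta,1),$$
for $A$ large. Multiplying by $\mathbf W$ proves both assertions about $\mathbf Y$.

**Dynamic positions.** Suppose that $\gamma(\sup B_m)\le1$. By Lemma 1(ii), each sender has at most $CLh$ far events in $B_m$. By (G.1) below, replacing $u_k(\hat{\mathbf Y})$ with $u_k(\mathbf y)$ therefore changes $\hat X_i^{(m)}$ by at most $C\sqrt\eta\,\Delta$.

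After this replacement the integrand is predictable. By (2.3), the compensator is
$$\frac1{Lh}\int_{B_m}\{\mathbf I_d-\mathbf E_i(\mathbf y,t)\}^{-1}\sum_aF_{ia}U_a\frac{y_a^\top x_i+R_{ia}}N\,dt=\mathbf W\tilde X_i^{(m)}+O\{\gamma(\sup B_m)\}.$$
Lemma 1(i), with $v=CLh$, bounds the martingale part by $C\varepsilon(Lh)$. There are at most $n^4$ pairs $(i,m)$. Multiplying by $\mathbf W^{-1}$ completes the proof. ∎

## D Proof of Theorem 2

Write $T_r=\min(T,N^{1/r}/L)$, so that $T_0=T$.

**Upper bound.** Work on the events of Theorem 1 and Assumption 3. Fix $r\ge0$ and put $S=\eta_0T_r/(2\kappa)$.

If $S<\log n$, then $\varepsilon(T_r)\ge c$, so $\mathcal L\le\kappa\le C\varepsilon(T_r)$. If $S\ge\log n$, every ball of radius $r$ in $\mathcal G_S$ has at most $(2\kappa LS)^r\le\eta_0N$ nodes. This forces $r\le N$ and $r(S)\ge r$, so $\gamma(S)\le\beta_{r+1}$. In both cases,
$$\mathcal L(\hat{\mathbf Y},\mathbf Y)\le C\{\beta_{r+1}+\varepsilon(T_r)\}.$$
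Take the infimum over $r$ and recall that $\mathcal L\le\kappa$. The exceptional events add at most $2\kappa n^{-2}$ to the risk, while $\mathfrak R(\beta)\ge1/n$.

**Lower bound: the critical distance.** Let $r\ge0$ be the smallest integer with $1\wedge\varepsilon(T_r)\ge1\wedge\beta_{r+1}$. It exists because $\varepsilon(T_r)\ge1$ for large $r$. The term with index $r$ in (1.1) gives $\mathfrak R(\beta)\le2\varepsilon(T_r)$. If $r\ge1$, the term with index $r-1$ and minimality give $\mathfrak R(\beta)\le2\beta_r$.

Put $\delta=c_0\mathfrak R(\beta)$, where $c_0\le1/4$ is chosen below.

**The hypotheses.** Choose $\pi:[N]\to[d]$ taking each value at least $N/(2d)$ times. Set $X_i=\mathbf 1+e_{\pi(i)}$ and $Y^0_a=e_{\pi(j(a))}$. Let $\mathbb P_0$ be the Poisson law with intensities $\lambda^0_{ia}=X_i^\top Y_a^0/N\in\{1/N,2/N\}$.

For each target $b$, obtain $\mathbf Y^b$ from $\mathbf Y^0$ by multiplying row $b$ by $1-\delta$. Define $\mathbb P_b$ by the intensities
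$$
\lambda^b_{ia}(t)=\begin{cases}X_i^\top Y_a^b/N,&\operatorname{dist}_t\{i,j(a)\}>r,\\ \lambda^0_{ia},&\operatorname{dist}_t\{i,j(a)\}\le r.\end{cases}
$$
Relative to $(\mathbf X,\mathbf Y^b)$, we have $0\le R\le2\delta$, and $R$ vanishes beyond distance $r$. As $2\delta\le\beta_r$ when $r\ge1$, the profile condition holds.

The two Gram matrices in Assumption 1 are at least $\mathbf I_d/(2d)$ and $9\mathbf I_d/(32d)$, and $\alpha_i\ge3/4$. The directions are constant. Each node has events at total rate at most $4L$, so Lemma 2 applies. Thus each of the $n$ models belongs to $\mathcal P(\beta)$.

**Information.** All intensities under $\mathbb P_b$ are at least $3/(4N)$. Constructed by thinning, the process therefore contains independent Poisson processes of rate $L/N$ on all pairs. Additional events only shorten distances, so Proposition 7 gives
$$\int_0^T\mathbb P_b[\operatorname{dist}_t\{i,j(b)\}>r]\,dt\le CT_r .$$
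This bound is trivial for $r=0$. The point process likelihood formula and the inequality $u\log(u/v)-u+v\le(u-v)^2/v$ now yield
$$\mathrm{KL}(\mathbb P_b\,\|\,\mathbb P_0)\le\frac{2\delta^2}{N}\sum_i\int_0^T\mathbb P_b[\operatorname{dist}_t\{i,j(b)\}>r]\,dt\le C\delta^2T_r\le Cc_0^2\log n .$$
For small $c_0$, Fano's inequality shows that every rule for identifying $b$ has average error probability at least $1/2$.

For $b\ne b'$, choose $a\notin\{b,b'\}$ with $Y^0_a=Y^0_b$. Rows $a$ and $b$ agree in $\mathbf Y^{b'}$ and differ by $\delta$ in $\mathbf Y^b$. By Proposition 6, an estimate can have loss below $\delta/(10\kappa^2)$ for at most one hypothesis. Its maximum risk is therefore at least $\delta/(20\kappa^2)$. ∎

## E Proof of Theorem 3

With probability tending to one, $T$ is clean and $\Omega_0$ holds. Also, $S_1/T\to0$ and $\varepsilon(S_1)\to0$. The first part of Appendix C applies to $S_1$, and gives $\|\hat{\mathbf Y}(S_1)-\mathbf y\|_{2,\infty}=o_{\mathbb P}(1)$.

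The map $(x,y)\mapsto x/\max(x^\top y,\kappa^{-3})$ is Lipschitz on bounded sets, and $(\mathbf W\bar X_i)^\top y_b=X_i^\top Y_b/\alpha_i\ge\kappa^{-3}$. Proposition 5 therefore gives
$$
\max_b\frac1{NT}\sum_i\int_{S_1}^T\Big\|w_{ib}-\frac{\mathbf WX_i}{X_i^\top Y_b}\Big\|dt=o_{\mathbb P}(1). \tag{E.1}
$$
The instruments are bounded by $\kappa^5$. By (E.1) and (2.2),
$$\bar{\mathbf H}_b/T=\mathbf W\mathbf J_b\mathbf W^\top+o_{\mathbb P}(1)$$
uniformly in $b$. Since every $\mathbf J_b\succeq\kappa^{-3}\mathbf I_d$, Proposition 4 applies.

Inserting the predictable factor $\mathbb I\{\gamma(t)\le1\}$ into each $\xi_b$ changes nothing when $T$ is clean, and gives $\mathbb E\|\xi_b\|^2\le CT$. Thus $\|\boldsymbol\xi\|_{\rm av}=O_{\mathbb P}(\sqrt T)$, and the right-hand side of (B.1) is $o_{\mathbb P}(T^{-1/2})$. Consequently,
$$\sqrt T(\mathbf W^\top\check Y_b-Y_b)=\mathbf J^{-1}T^{-1/2}\,\mathbb I_{\Omega_0}\mathbf W^{-1}\xi_b+o_{\mathbb P}(1).$$

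The matrix $\mathbb I_{\Omega_0}\mathbf W^{-1}$ is bounded and $\mathcal F_{S_0}$-measurable. Hence $T^{-1/2}\mathbb I_{\Omega_0}\mathbf W^{-1}\xi_b$ is the terminal value of a local martingale with jumps $O(T^{-1/2})$. By (E.1) and (2.2), its predictable variation is
$$\frac{\mathbb I_{\Omega_0}}T\sum_i\int_{S_1}^TF_{ib}\,\mathbf W^{-1}w_{ib}w_{ib}^\top\mathbf W^{-\top}\lambda_{ib}\,dt=\mathbf J+o_{\mathbb P}(1).$$
Rebolledo's theorem proves the first limit. The second follows because $\mathbf H_b(\check{\mathbf Y})/T=\mathbf W\mathbf J\mathbf W^\top+o_{\mathbb P}(1)$, by Proposition 4. ∎

## F Proof of Theorem 4

**Two geometries.** Choose $\pi,\pi':[N]\to[d]$, each taking every value at least $N/(2d)$ times. Arrange that two nodes have the same value of $\pi'$ and have $\pi$-values 1 and 2. Put $\boldsymbol\Theta=e_1e_2^\top-e_2e_1^\top$ and $\delta=1/(6\sqrt{2d})$, and set
$$X_i=\mathbf 1+e_{\pi(i)},\qquad Y_{\ell j}=e_{\pi'(j)},\qquad Y'_{\ell j}=Y_{\ell j}+\delta\boldsymbol\Theta X_j .$$
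We have $\|\boldsymbol\Theta X_j\|\le3$ and $|X_i^\top\boldsymbol\Theta X_j|\le3$. Thus all dot products lie in $[3/4,9/4]$, and $\mathbf Y'^\top\mathbf Y'/n\succeq\mathbf I_d/(8d)$. Assumptions 1 and 2 hold in both cases. The two distinguished nodes have equal rows in $\mathbf Y$, and rows at distance $\sqrt2\delta$ in $\mathbf Y'$.

**Two processes.** Let different pairs evolve independently, with no self-loops. Until its first event, a pair $\{i,j\}$ follows the dot product intensities. Since $\boldsymbol\Theta$ is antisymmetric,
$$X_i^\top Y_{\ell j}+X_j^\top Y_{\ell i}=X_i^\top Y'_{\ell j}+X_j^\top Y'_{\ell i}\le4 .$$
Lemma 2 therefore applies, and the time and layer of the first event have the same law in both models. Independently of them, its direction is $i\to j$ with probability $p$ in the first model and $p'$ in the second. Name the nodes so that $p\ge p'$.

In the first model, an initial event $i\to j$ receives a reply with probability $(p-p')/p$. In the second, an initial event $j\to i$ receives a reply with probability $(p-p')/(1-p')$. There are no other replies. A reply is one event in the reverse direction and the same layer, at a uniform time in the remainder of the current interval.

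In addition, after the first event, each of the pair's $2L$ directed edges carries an independent Poisson process of rate $3/N$. Both models have range 1 and belong to $\mathcal P(\beta)$.

**The binned counts.** Condition on the time and layer of the first event. That event and its possible reply produce $i\to j$ alone, $j\to i$ alone, or both. In each model, these outcomes have probabilities
$$p',\qquad1-p,\qquad p-p' .$$
The binned counts thus have the same law in the two models. By Proposition 6, the two risks of any estimator based on them sum to at least $\sqrt2\delta/(10\kappa^2)$. ∎

## G Proofs of key propositions

### G.1 Proof of Proposition 1

Since $F_{ia}\lambda_{ia}\le C/N$ and $S\ge\log n$, Lemma 1(ii) gives the bounds on the counts. The displayed difference equals
$$\frac1n\sum_{i,a}\int_0^SF_{ia}f_{ia}\,dM_{ia}+\frac1{nN}\sum_{i,a}\int_0^SF_{ia}f_{ia}R_{ia}\,dt .$$
Lemma 1(i), with $v=CnS$, bounds the first term by $CSn^{-1/2}\varepsilon(S)$. The second is at most $CS\gamma(S)$. ∎

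### G.2 Proof of Proposition 2

The bound on $\mathbf Q$ follows from Assumption 1 and $\alpha_i\le\kappa^2$. Apply Proposition 1 to $f_{ia}=\mathbb I\{t>s\}V_{p_i(t)}\bar X_i^\top$ and to $f_{ia}=\mathbb I\{t>s\}V_a\bar X_i^\top$. By (2.2), removing $F_{ia}$ from the two integrals costs $O(\eta S)$. They then equal
$$\frac1N\sum_i\int_s^SV_{p_i(t)}X_i^\top dt\qquad\text{and}\qquad\frac{\mathbf V^\top\mathbf Y}n\mathbf Q,$$
respectively. It remains to compare the two event sums.

Let sender $i$ have far events at times $\tau_1<\dots<\tau_m$ in $(s,S]$, with targets $b_1,\dots,b_m$, and put $b_0=p_i(\tau_1)$. Summation by parts gives
$$\Big\|\sum_{k=1}^m(V_{b_{k-1}}-V_{b_k})\bar X_i(\tau_k)^\top\Big\|\le2\kappa^4+\kappa^2\,\mathrm{TV}_i(S).$$
Summing over $i$ and dividing by $n$ gives at most $C(1/L+\nu S)$. Finally, $1/L\le S\varepsilon(S)$. ∎

### G.3 Proof of Proposition 3

The compensator $\boldsymbol\Gamma$ of $\mathbf G$ has entries
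$$\Gamma_{ab}=\sum_i\int_0^{S_0}\mathbb I\{p_i(t)=a\}F_{ib}\lambda_{ib}\,dt.$$
We compare it with $\mathbf K\mathbf Y^\top$, where $\mathbf K=N^{-1}\sum_i\int_0^{S_0}e_{p_i(t)}X_i^\top dt$.

**Noise.** Row $a$ of $\mathbf G$ sums to at most the number of far events at target $a$, which is at most $CS_0$. By Lemma 1(ii), the row sums of $\boldsymbol\Gamma$ are also at most $CS_0$. Its column sums are at most $CS_0$ because $F_{ib}\lambda_{ib}\le C/N$.

For $\mathbf D_{ib}=F_{ib}e_{p_i(t)}e_b^\top$, the two variation matrices in Lemma 1(i) are diagonal, with these sums as their entries. Hence
$$\|\mathbf G-\boldsymbol\Gamma\|\le CS_0A^{-1/2}.$$

**Bias.** The total far intensity of a sender satisfies
$$\sum_bF_{ib}\lambda_{ib}\ge L\{\alpha_i-\kappa^2\eta-\gamma(S_0)\}\ge L/(2\kappa).$$
The bound on the row sums therefore gives $\sum_i\int_0^{S_0}\mathbb I\{p_i(t)=a\}\,dt\le CS_0/L$ for every $a$.

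Row $a$ of $\boldsymbol\Gamma-\mathbf K\mathbf Y^\top$ is $N^{-1}\sum_i\int_0^{S_0}\mathbb I\{p_i(t)=a\}v_i(t)\,dt$, where $v_i\in\mathbb R^n$ has entries
$$v_{ib}=F_{ib}R_{ib}-(1-F_{ib})X_i^\top Y_b .$$
By (2.2), $\|v_i\|\le\sqrt n(A^{-1/2}+\kappa^2\sqrt\eta)$. Summing the squared row norms and using $n=NL$, we obtain
$$\|\boldsymbol\Gamma-\mathbf K\mathbf Y^\top\|_F\le CS_0(A^{-1/2}+\sqrt\eta).$$

**Signal.** Proposition 2, with $\mathbf V=\mathbf Y$ and $s=0$, gives $\sigma_d(\mathbf Y^\top\mathbf K)\ge S_0/(4\kappa^4)$. Hence $\sigma_d(\mathbf K)\ge cS_0/\sqrt n$ and $\sigma_d(\mathbf K\mathbf Y^\top)\ge cS_0$. By Wedin's theorem, some orthonormal basis $\mathbf V$ of the column space of $\mathbf Y$ satisfies
$$\|\hat{\mathbf V}-\mathbf V\|_F\le C(A^{-1/2}+\sqrt\eta)\le1/(2\kappa^2).$$
The rows of $\sqrt n\,\mathbf V$ have norm at most $\kappa^2$, so the projection in Step 2 does not increase the distance to them. It follows that $\|\mathbf W-\mathbf V^\top\mathbf Y/\sqrt n\|\le1/(2\kappa)$. Since $\sigma_d(\mathbf V^\top\mathbf Y/\sqrt n)\ge1/\kappa$, the claim follows. ∎

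### G.4 Proof of Proposition 4

Let $\mathcal B=\{\mathbf z:\|\mathbf z\|_{2,\infty}\le4\kappa^2\}$. The map $\mathbf z\mapsto\mathbf E_i(\mathbf z,t)$ is linear. By (2.2) and the Cauchy–Schwarz inequality,
$$\|\mathbf E_i(\mathbf z,t)\|\le\kappa^2\sqrt\eta\,\|\mathbf z\|_{\rm av},$$
which is at most $1/2$ on $\mathcal B$ for small $\eta$. Since there are at most $CnS$ far events, it follows that for $\mathbf z,\mathbf z'\in\mathcal B$,
$$
\|u_k(\mathbf z)-u_k(\mathbf z')\|\le C\sqrt\eta\|\mathbf z-\mathbf z'\|_{\rm av},\qquad\|\mathbf H_b(\mathbf z)-\mathbf H_b(\mathbf z')\|\le CS\sqrt\eta\|\mathbf z-\mathbf z'\|_{\rm av}. \tag{G.1}
$$

**The map at the truth.** Put $\delta=\gamma(S)+n^{-1/2}\varepsilon(S)\le2\varepsilon(S)$. Apply Proposition 1 to the bounded predictable integrand
$$f_{ia}=\mathbb I_{\Omega_0}\mathbb I\{t>s\}F_{ib}w_{ib}\big[\{\mathbf I_d-\mathbf E_i(\mathbf y,t)\}^{-1}U_a\big]^\top .$$
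By (2.3), the integral in that proposition is exactly $\bar{\mathbf H}_b$. Hence
$$
\mathbf H_b(\mathbf y)=\bar{\mathbf H}_b+O(S\delta). \tag{G.2}
$$
Also, $g_b=\bar{\mathbf H}_by_b+\xi_b+O\{S\gamma(S)\}$, and Lemma 1(i) gives $\|\xi_b\|\le CS\varepsilon(S)$. Therefore
$$
\Phi(\mathbf y)_b=y_b+\bar{\mathbf H}_b^{-1}\xi_b+O(\delta)=y_b+O\{\varepsilon(S)\}. \tag{G.3}
$$

**Contraction.** By (G.1) and (G.2), $\|\mathbf H_b(\mathbf z)^{-1}\|\le C/S$ on $\mathcal B$. As $\|g_b\|\le CS$, the resolvent identity gives
$$\|\Phi(\mathbf z)-\Phi(\mathbf z')\|_{2,\infty}\le C\sqrt\eta\,\|\mathbf z-\mathbf z'\|_{\rm av}.$$
For small $\eta$ and $\varepsilon(S)$, this and (G.3) show that $\Phi$ maps $\mathcal B$ into itself and contracts both norms by a factor of at most $1/2$. Its fixed point $\mathbf z^*$ satisfies $\|\mathbf z^*-\mathbf y\|_{\rm av}\le2\|\Phi(\mathbf y)-\mathbf y\|_{\rm av}$. Hence
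$$\|\mathbf z^*-\Phi(\mathbf y)\|_{2,\infty}\le C\sqrt\eta\,\|\Phi(\mathbf y)-\mathbf y\|_{\rm av}\le C\sqrt\eta\,(\|\boldsymbol\xi\|_{\rm av}/S+\delta).$$
The computed iterate is within $Cn^{-2}\le C\delta$ of $\mathbf z^*$. Together with (G.3), this proves (B.1) and the bound on $\hat z_b-y_b$. The bound on $\mathbf H_b(\hat{\mathbf z})$ follows from (G.1) and (G.2). ∎

### G.5 Proof of Proposition 5

For $t>S_0$, put
$$m_i(t)=\frac{\sum_aF_{ia}\lambda_{ia}U_a}{\sum_aF_{ia}\lambda_{ia}},\qquad 0/0:=0.$$
When $T$ is clean, the numerator is $L[\mathbf WX_i+O\{\eta+\varepsilon(T)\}]$ and the denominator is $L[\alpha_i+O\{\eta+\varepsilon(T)\}]$. Thus $m_i=\mathbf W\bar X_i+o(1)$ uniformly.

List the far events of sender $i$ in $(S_0,T]$ as $(\tau_{ik},b_{ik})$. Put $\zeta_{ik}=U_{b_{ik}}-m_i(\tau_{ik})$, or zero if there is no $k$-th event. For fixed $k>q$, the sum $\sum_{l=k-q}^{k-1}\zeta_{il}$ is an integral of a predictable process against the counting processes, and its compensator vanishes by the definition of $m_i$. It has at most $q$ jumps, each of norm at most $2\kappa^2$. Its second moment is therefore at most $4\kappa^4q$.

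When $T$ is clean, each event with $k>q$ satisfies
$$\|\check x_i(\tau_{ik})-\mathbf W\bar X_i(\tau_{ik})\|\le\Big\|\frac1q\sum_{l=k-q}^{k-1}\zeta_{il}\Big\|+o(1)+C\{\mathrm{TV}_i(\tau_{ik})-\mathrm{TV}_i(\tau_{i,k-q})\}.$$
Each sender has at most $CLT$ far events w.h.p. The variation increments sum over $k$ to at most $q\,\mathrm{TV}_i(T)$, and the first $q$ events contribute $O(q)$. Markov's inequality and Assumption 2 give
$$\frac1{nT}\sum_{i,k}\|\check x_i(\tau_{ik})-\mathbf W\bar X_i(\tau_{ik})\|=O_{\mathbb P}(q^{-1/2}+q\nu+q/T)+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$
Apply Proposition 1 to $f_{ia}=\mathbb I\{t>S_0\}\|\check x_i-\mathbf W\bar X_i\|$. Since $n^{-1}\sum_aF_{ia}X_i^\top Y_a\ge1/(2\kappa)$, the claim follows. ∎

### G.6 Proof of Proposition 6

Suppose that $\|\mathbf Z\mathbf W_1-\mathbf Y\|_{2,\infty}$ and $\|\mathbf Z\mathbf W_2-\mathbf Y'\|_{2,\infty}$ are at most $u$, with $\mathbf W_1,\mathbf W_2$ invertible. We may assume that $u\le1/(2\kappa)$, since otherwise $u\ge\delta/(10\kappa^2)$ already.

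Then $\sigma_d(\mathbf Z\mathbf W_1)\ge\sqrt n/(2\kappa)$ and $\|\mathbf Z\mathbf W_2\|\le2\kappa\sqrt n$. Hence $\mathbf P=\mathbf W_1^{-1}\mathbf W_2$ has norm at most $4\kappa^2$, and $\|\mathbf Y\mathbf P-\mathbf Y'\|_{2,\infty}\le5\kappa^2u$. Rows $a$ and $b$ of $\mathbf Y\mathbf P$ agree, so $\delta\le10\kappa^2u$. ∎

### G.7 Proof of Proposition 7

Put $\rho=\max(N^{1/r},2)\le2N^{1/r}$. Successive time intervals of length $1024\rho/L$ produce independent random graphs with edge probability $1-e^{-1024\rho/N}$. It suffices to show that one such graph has $\operatorname{dist}(i,j)\le r$ with probability at least $1/2$.

Let $m\ge0$ be the smallest integer with $\rho^{m+1}\ge N$. Then $m\le r-1$, $m\le\log_2N$ and $\rho^m<N$. We construct disjoint sets $\mathcal V_0=\{i\},\mathcal V_1,\dots,\mathcal V_m$ that avoid $j$. The set $\mathcal V_k$ will have $\lceil\rho^k/16\rceil$ nodes, each adjacent to $\mathcal V_{k-1}$. The total size is at most $N/8+\log_2N+1$, so at least $N/2$ candidates remain at every step.

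At step $k$, the edges from $\mathcal V_{k-1}$ to the candidates have not been examined. The number of adjacent candidates is binomial, with mean
$$\mu_k\ge\min(N/4,\,16\rho^k)\ge\rho^k/4 .$$
By Chebyshev's inequality, the step fails with probability at most $4/\mu_k\le16/N+\rho^{-k}/4$.

Finally, $j$ has no neighbour in $\mathcal V_m$ with probability at most $\exp(-64\rho^{m+1}/N)\le e^{-64}$. The total failure probability is at most
$$\frac{16\log_2N}N+\frac14+e^{-64}\le\frac12 .$$
On success, $\operatorname{dist}(i,j)\le m+1\le r$. ∎
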